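# The range of validity of the curvature expansion in principal geodesic analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Principal geodesic analysis (PGA) extends principal component analysis to data on a Riemannian manifold. Lazar and Lin expanded its directions, in three families of symmetric spaces, as the scale of the data tends to zero. We prove an expansion at finite scale on every complete Riemannian manifold. It gives uniqueness, a curvature formula for each direction, and a remainder bound whose constants depend on neither the dimension nor the sample size. Apart from the injectivity radius, the admissible scale is governed by curvature and by an explicit condition number $\chi$ of the covariance spectrum. For the first $k$ directions this scale condition is sharp up to a factor $O(k)$, for every spectrum with $\chi$ larger than a constant times $k$. The expansion has in general a cubic term, which vanishes for all data exactly when the manifold is locally symmetric.

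## 1. Introduction

Principal component analysis (PCA) fits nested linear subspaces to data. *Principal geodesic analysis* (PGA), introduced in [6], fits their images under the exponential map at the intrinsic mean. Exact solutions require iterative methods such as those in [1, 8, 16], so PGA is usually replaced by PCA in the tangent space. The effect of this replacement was examined numerically in [15].

In [11] Lazar and Lin multiply the logarithms of the data by $\epsilon$ and obtain the expansion
$$v_l(\epsilon)=u_l+\epsilon^2v_{l,2}+O(\epsilon^4) \tag{1}$$
of each PGA direction about the corresponding covariance eigenvector. Their proposition concerns spheres, positive definite matrices and rotation groups. Its proof assumes that projections are unique and that an expansion exists, and it gives no bound on the remainder or on the admissible $\epsilon$. As noted in [11, Remark 3.1], it also leaves open a curvature formula for general symmetric spaces.

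Later work has taken other directions. In [12], building on [7], curvature expansions of the mean are found on general manifolds. In [2, 4] curvature corrections are made to low rank approximations in symmetric spaces. In [13, 17] the loss on a space form is changed so that the fit has a spectral solution. We know of no earlier finite-scale bound for the expansion of exact PGA directions.

In this paper we determine when an expansion such as (1) can be trusted. One number $\delta$ measures curvature at the scale of the data, and another, $\chi$, depends only on ratios of covariance eigenvalues. Theorem 1 shows that if $\delta\chi$ is small, then the PGA directions are unique, tangent PCA has error $O(\delta\chi)$, and an explicit correction to the $l$th direction has error $O(\delta^2\chi^2\log 2l)$. Theorem 2 shows that $\chi$ is the right quantity, spectrum by spectrum, up to a factor proportional to the number of directions.

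The scaling parameter and the skew-symmetric form of the correction come from [11]. Our Jacobi field estimates are of the classical kind in [10]. The use of eigenvalue-weighted perturbation bounds follows the approach to sample covariances in [9, 14]. The additional difficulty here is that the perturbation depends on the unknown subspace and changes at each step of PGA.

### 1.1. Outline

Section 2 fixes notation. Section 3 proves the expansion and identifies its cubic term. Section 4 proves sharpness in products of hyperbolic and Euclidean spaces. Section 5 specializes to the spaces of [11], and Section 6 discusses the results.

## 2. Notations and Definitions

Let $M$ be a complete connected Riemannian manifold of dimension $K\ge2$. Fix $\mu\in M$ and write $T=\mathrm T_\mu M$ and $\mathrm{Exp}=\mathrm{Exp}_\mu$. Put $R(x,y,z,w)=\langle R(x,y)z,w\rangle$, with the sign for which $R(x,y,y,x)$ is the sectional curvature of an orthonormal pair. Let $J_x=R(\cdot,x)x$.

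Projectors are orthogonal. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|Y\|_2=(\mathrm E|Y|^2)^{1/2}$ for a random vector $Y$. The positive constants $c,C$ may change from line to line. They are absolute, as are the constants in $O(\cdot)$, except in expansions in $\epsilon$.

**Definition 1.** The *data* are $\mathrm{Exp}\,q$, where $q$ is a random vector in $T$ with $|q|\le r$. For a sample, $\mathrm E$ is the sample average. The operator $\Sigma=\mathrm E\,qq^\top$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_K$ and orthonormal eigenvectors $u_1,\dots,u_K$. Put
$$x_j=\langle q,u_j\rangle,\qquad \gamma_j=\lambda_j-\lambda_{j+1},\qquad \Pi_j=\sum_{i\le j}u_iu_i^\top .$$

In PGA one has $\mathrm Eq=0$, but Theorem 1 does not need this.

**Definition 2.** For a projector $P$ on $T$ let
$$H(P)=\{\mathrm{Exp}\,s: s\in\operatorname{im}P,\ |s|\le\operatorname{inj}(\mu)\},\qquad F(P)=\mathrm E\,\mathrm d\{\mathrm{Exp}\,q,H(P)\}^2 .$$
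Start from $P_0=0$. A $j$th *PGA direction* $v_j$ minimizes $F(P_{j-1}+vv^\top)$ over unit $v\in\ker P_{j-1}$, and $P_j=P_{j-1}+v_jv_j^\top$. Uniqueness of directions always means uniqueness up to sign.

In spheres, in $SO(3)$ and in Hadamard manifolds, $H(P)$ is all of $\mathrm{Exp}(\operatorname{im}P)$. In general a truncation is needed. In $SO(4)$, for example, a geodesic can be dense in a torus, and then nearest points need not exist; compare [5]. The projections expanded in [11] are the local ones used here.

**Definition 3.** Throughout, assume that the injectivity radius exceeds $3r$ at every point of the closed ball $B(\mu,r)$. Let $\kappa_0$ and $\kappa_1$ be the suprema on $B(\mu,3r)$ of $|R|$ and $|\nabla R|$ evaluated on unit vectors. Put
$$\delta=\kappa_0r^2+\kappa_1r^3,\qquad \delta'=\kappa_0^2r^4+\kappa_1r^3 .$$

**Definition 4.** Let $1\le k<K$ and $\lambda_1>\dots>\lambda_{k+1}$. The *condition number* of the first $k$ directions is $\chi=\max(1,\chi_1,\dots,\chi_k)$, where
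$$\chi_l^2=\frac1{\gamma_l}\sum_{j\le l}\frac{\lambda_j\tau_j}{\lambda_j-\lambda_{l+1}},\qquad \tau_j=\min\Big(\sum_{i\le j}\lambda_i,\ \sum_{i>j}\lambda_i\Big).$$

Scaling the data does not change $\chi$. For $k=1$ we have $\chi\le\lambda_1/\gamma_1$.

**Definition 5.** For $|s|\le2r$ and $|q|\le r$ let $D(s,q)=\mathrm d(\mathrm{Exp}\,s,\mathrm{Exp}\,q)^2$, which is smooth there, and
$$\Psi_q(s)=s-q-\tfrac12\nabla_sD(s,q)=s-q+(d_s\mathrm{Exp})^*\,\mathrm{Log}_{\mathrm{Exp}\,s}(\mathrm{Exp}\,q).$$

Note that $\Psi_q(0)=\Psi_q(q)=0$.

## 3. Expansion of PGA directions

For $j\le k$ and $m>j$ put $\psi_j=\Psi_q(\Pi_jq)$ and $y_{j,m}=x_mu_j+x_ju_m$, and define
$$c_{j,m}=\frac{\mathrm E\langle\psi_j,y_{j,m}\rangle}{\lambda_j-\lambda_m},\qquad 
\hat c_{j,m}=\frac{\mathrm E\,R(\Pi_jq,q,q,y_{j,m})}{3(\lambda_j-\lambda_m)} . \tag{2}$$
Extend both arrays by skew-symmetry. Computing them requires no optimization beyond tangent PCA.

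**Theorem 1.** *There are absolute constants $c,C$ with the following property. Let $1\le k<K$, $\lambda_1>\dots>\lambda_{k+1}$ and $\eta:=\delta\chi\le c$. Then the projections of the data to every $H(P)$ are unique, and so are $v_1,\dots,v_k$. With signs chosen so that $\langle v_l,u_l\rangle\ge0$, for $l\le k$,*
$$|v_l-u_l|\le C\eta,\qquad \Big|v_l-u_l-\sum_mc_{l,m}u_m\Big|\le C\eta^2\log 2l, \tag{3}$$
$$\Big|v_l-u_l-\sum_m\hat c_{l,m}u_m\Big|\le C\eta^2\log 2l+C\kappa_1r^3\chi. \tag{4}$$
*If $k=K-1$, these conclusions also hold for $l=K$.*

### 3.1. Projections

**Lemma 1.** *If $\delta\le c$, then $\|d_s\Psi_q-\frac13J_q\|\le C\delta'$ for $|s|\le2r$ and $|q|\le r$. In particular $\Psi_q$ is $C\delta$-Lipschitz, and*
$$|\Psi_q(s)-\tfrac13J_qs|\le C\delta'\min(|s|,|s-q|). \tag{5}$$

PROOF. Rescale so that $r=1$, and use normal coordinates on $|x|\le3$. Let $R^x$ and $S_x$ be the curvature tensor at $\mathrm{Exp}\,x$ and the map $d_x\mathrm{Exp}$, both expressed in the radially parallel frame. Let $A_x$ be the connection form of that frame. The Jacobi equation and the structure equations give
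$$S_xw=w-\int_0^1t(1-t)R^{tx}(S_{tx}w,x)x\,dt,\qquad A_x(w)=\int_0^1R^{tx}(x,tS_{tx}w)\,dt. \tag{6}$$
Thus $S-I$ and $A$ are $O(\kappa_0)$. The derivative of $R^x$ consists of $\nabla R$ and four contractions of $A$ with $R$, so $R^x-R^0=O(\delta')$ in the $C^1$ norm. Differentiating the first equation in (6) gives $\sup\|dS\|\le C\delta+C\kappa_0\sup\|dS\|$, so $dS=O(\delta)$. Substituting back,
$$S_x=I-\tfrac16J_x+O(\delta'),\qquad g_x=S_x^\top S_x=I-\tfrac13J_x+O(\delta')$$
in the $C^1$ norm, where $g$ is the metric. For bounded $w,y$ the Christoffel symbols therefore satisfy
$$g_x(\Gamma_x(w,w),y)=\partial_wg(w,y)-\tfrac12\partial_yg(w,w)=\tfrac23R(w,x,y,w)+O(\delta').$$
In particular $\Gamma=O(\delta)$.

Let $\sigma:[0,1]\to M$ be the minimizing geodesic from $\mathrm{Exp}\,s$ to $\mathrm{Exp}\,q$. It has length at most $3$ and stays in $|x|\le3$. In coordinates its velocity is $q-s+O(\delta)$, parallel transport along it is $I+O(\delta)$, and the curvature tensor is $R^0+O(\delta')$. Hence its Jacobi operator $\mathcal J(t)$, transported to $\sigma(0)$, satisfies
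$$g_s(\mathcal J(t)w,w)=R(w,q-s,q-s,w)+O(\delta')$$
for $|w|=1$.

The Jacobi field with $Y(0)=w$ and $Y(1)=0$ is $(1-t)w+O(\kappa_0)$ in a parallel frame, and $-Y'(0)=w-\int_0^1(1-t)\mathcal JY\,dt$. So $f=\frac12\mathrm d(\cdot,\mathrm{Exp}\,q)^2$ has
$$\operatorname{Hess}f(w,w)=-g_s(Y'(0),w)=g_s(w,w)-\tfrac13R(w,q-s,q-s,w)+O(\delta').$$
The coordinate second derivative is $\operatorname{Hess}f(w,w)-g_s(\Gamma_s(w,w),\dot\sigma(0))$. Up to $O(\delta')$ it equals
$$1-\tfrac13\{R(w,s,s,w)+R(w,q-s,q-s,w)+2R(w,s,q-s,w)\}=1-\tfrac13R(w,q,q,w).$$
This is the first assertion. Integrating it from $0$ and from $q$, and using $J_qq=0$, gives (5). ∎

**Lemma 2.** *Let $\delta\le c$. The point $\mathrm{Exp}\,q$ has a unique nearest point $\mathrm{Exp}\,s_P$ in $H(P)$, and $s_P$ is smooth in $(P,q)$. Put $e_P=\Psi_q(s_P)$ and $z_P=q+e_P$. Then $s_P=Pz_P$, and the following hold.*

*(a) $|e_P-e_{P'}|\le C\delta|(P-P')z_{P'}|$ and $|e_P|\le C\delta\min(|Pq|,|q-Pq|)$.*

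*(b) For unit $v\in\operatorname{im}P$ and $w\in\ker P$, the derivative of $F$ as $v$ is rotated towards $w$ is $-2\mathrm E\langle z_P,v\rangle\langle z_P,w\rangle$.*

*(c) For unit $v\in\ker P$, $F(P)-F(P+vv^\top)=(1+O(\delta))\,\mathrm E\langle z_P,v\rangle^2$.*

PROOF. A nearest point is no farther from $\mathrm{Exp}\,q$ than $\mu$ is, so it has $|s|\le2r$. On this ball $D(\cdot,q)$ has Hessian $2I+O(\delta)$. The map $s\mapsto P(q+\Psi_q(s))$ contracts the ball into its interior. Its fixed point is critical for $D(\cdot,q)$ on $\operatorname{im}P$, and so is the unique minimizer. The implicit function theorem gives smoothness.

For (a), apply the Lipschitz bound to $s_P-s_{P'}=P(e_P-e_{P'})+(P-P')z_{P'}$. Then take $P'=0$ and $P'=I$, for which $e_{P'}=0$.

For (b), the gradient of $D(\cdot,q)$ at $s_P$ is $2(s_P-z_P)$, which is orthogonal to $\operatorname{im}P$. Only the rotation of $s_P$ therefore contributes to the derivative, and its velocity is $\langle z_P,v\rangle w$.

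For (c), the component of this gradient in $\operatorname{im}(P+vv^\top)$ is $-2\langle z_P,v\rangle v$. Strong convexity bounds the decrease of $D$ from above. The test point $(P+vv^\top)z_P$ bounds it from below. ∎

The same convexity shows that $\mu$ is the unique intrinsic mean when $\mathrm Eq=0$.

**Lemma 3.** *Let $\delta\le c$ and let $Q=I-P$ have rank at least two. Let $\nu_1\ge\nu_2$ be the two largest eigenvalues of $G=Q(\mathrm E\,z_Pz_P^\top)Q$. Every minimizer $v$ of $F(P+vv^\top)$ over unit $v\in\ker P$ satisfies $\langle Gv,v\rangle\ge(1-C\delta)\nu_1$. If $\delta\nu_1<c(\nu_1-\nu_2)$, the minimizer is unique.*

PROOF. The first assertion follows from Lemma 2(c). Let $z_v=z_{P+vv^\top}$ and $G_v=Q(\mathrm E\,z_vz_v^\top)Q$. Lemma 2(a) gives $\|z_v-z_P\|_2\le C\delta\sqrt{\nu_1}$. Hence $\|\langle z_v,y\rangle\|_2\le2\sqrt{\nu_1}|y|$ for $y\in\ker P$. A second use of Lemma 2(a) gives $\|z_v-z_{v'}\|_2\le C\delta\sqrt{\nu_1}|v-v'|$. Therefore
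$$\|G_v-G\|\le C\delta\nu_1,\qquad \|G_v-G_{v'}\|\le C\delta\nu_1|v-v'|.$$
By Lemma 2(b), a minimizer $v$ is an eigenvector of $G_v$. Its eigenvalue is at least $\nu_1-C\delta\nu_1$, so it is the largest, and the others are at most $\nu_2+C\delta\nu_1$.

Let $v'$ be another minimizer, with eigenvalue $\nu'$ and $\langle v,v'\rangle\ge0$. As in [3], project $(G_v-\nu')v'=(G_v-G_{v'})v'$ to $v^\perp$. This gives $(\nu_1-\nu_2)|v-v'|\le C\delta\nu_1|v-v'|$, so $v=v'$. ∎

### 3.2. Proof of Theorem 1

Put $a_j=\delta\sqrt{\lambda_j\tau_j}$ and $\eta_l=\delta\chi_l$, so that $\eta_l^2\gamma_l=\sum_{j\le l}a_j^2/(\lambda_j-\lambda_{l+1})$. Since $\tau_j\ge\lambda_{j+1}$,
$$a_j\le\eta_j\gamma_j,\qquad \delta\lambda_j\le\delta\gamma_j+a_j\le2\eta\gamma_j\qquad(j\le k). \tag{7}$$
We also have
$$\eta_j^2\gamma_j\le2\eta^2\gamma_{j+1},\qquad \eta_j^2\lambda_j\le3\eta^2\lambda_{j+1}\qquad(j<k). \tag{8}$$
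The first inequality is clear if $\gamma_j\le\gamma_{j+1}$. Otherwise it follows from $\lambda_i-\lambda_{j+2}\le2(\lambda_i-\lambda_{j+1})$ for $i\le j$. The second follows by adding $\eta_j^2\lambda_{j+1}$.

Take any sequence of PGA directions and write
$$Q_j=I-P_j,\qquad e_j=e_{P_j},\qquad h_j=Q_j\Sigma v_j,\qquad X_j=\operatorname{tr}\Sigma(\Pi_j-P_j)\ge0 .$$
By Lemma 2(a),
$$\|e_j\|_2\le C\delta\sqrt{\tau_j+X_j}. \tag{9}$$
We first prove by induction on $l\le k$ that $v_l$ is unique and $X_l\le B\eta_l^2\gamma_l$. The absolute constant $B$ is fixed in Step 2, and we then take $c\le1/B$. By (8), the induction hypothesis gives
$$X_{j-1}\le2\eta\gamma_j\qquad(1\le j\le l). \tag{10}$$
We use the hypothesis only through (10), so the constants in Steps 1 and 2 do not depend on $B$.

*Step 1: uniqueness.* Let $j\le l$. By Cauchy interlacing, the eigenvalues of the compression of $\Sigma$ to $\ker P_{j-1}$ are at least $\lambda_j,\dots,\lambda_K$ respectively. Their total excess is $X_{j-1}$, so each excess is at most $2\eta\gamma_j$. In particular
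$$\|\langle q,y\rangle\|_2\le\sqrt{2\lambda_j}\,|y|\qquad(y\in\ker P_{j-1}). \tag{11}$$
Since $\tau_{j-1}\le\tau_j+\lambda_j$, (7) and (9) give $\sqrt{\lambda_j}\|e_{j-1}\|_2\le C\eta\gamma_j$. Thus the operator $G$ of Lemma 3 for $P=P_{j-1}$ is within $C\eta\gamma_j$ of the compression.

By (7), Lemma 3 applies. So $v_j$ is unique and
$$\langle\Sigma v_j,v_j\rangle=\lambda_j+O(\eta\gamma_j),\qquad X_j=X_{j-1}+\lambda_j-\langle\Sigma v_j,v_j\rangle\le C\eta\gamma_j. \tag{12}$$
Lemma 2(b) gives the stationarity equation
$$h_j=-Q_j\,\mathrm E(qe_j^\top+e_jq^\top+e_je_j^\top)\,v_j. \tag{13}$$
Here $\|e_j\|_2\le\sqrt{\lambda_j}$ by (7), (9) and (12). Hence (9) and (11) give $|h_j|^2\le C(a_j^2+\delta^2\lambda_jX_j)$. For $j<l$ we have $X_j\le\tau_j$ by (10), so $|h_j|\le Ca_j$. With $d_j=\lambda_j-\lambda_{l+1}$, it follows that
$$\rho^2:=\sum_{j\le l}|h_j|^2/d_j\le C\eta_l^2\gamma_l+C\eta^2X_l\le C\eta^2\gamma_l. \tag{14}$$

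*Step 2: closing the induction.* Let $U$ and $V$ have columns $u_1,\dots,u_l$ and $v_1,\dots,v_l$. Put $\Lambda=\operatorname{diag}(\lambda_j)_{j\le l}$, $\Delta=\operatorname{diag}(d_j)_{j\le l}$ and
$$Z=U^\top V,\qquad W=(I-\Pi_l)V,\qquad N=V^\top\Sigma V-\Lambda,\qquad Y=Q_l\Sigma V .$$
The columns of $Y$ are $Q_lh_j$, so $\|Y\Delta^{-1/2}\|_F\le\rho$. The symmetric matrix $N$ has $N_{jj}=O(\eta d_j)$ and $N_{ij}=\langle h_j,v_i\rangle$ for $i>j$. Since $d_i\ge\gamma_l$,
$$\|\Delta^{-1/2}N\Delta^{-1/2}\|\le C\eta+\sqrt{2\rho^2/\gamma_l}\le C\eta. \tag{15}$$
Applying $I-\Pi_l$ to $\Sigma V=V(\Lambda+N)+Y$ gives
$$\Sigma W-W\Lambda=WN+(I-\Pi_l)Y. \tag{16}$$
If a matrix $\Xi$ has its columns in $\ker\Pi_l$, a comparison of columns gives
$$\|\Xi\Delta^{1/2}\|_F\le\|(\Sigma\Xi-\Xi\Lambda)\Delta^{-1/2}\|_F. \tag{17}$$
So $\|W\Delta^{1/2}\|_F\le C\eta\|W\Delta^{1/2}\|_F+\rho$. Hence $\|W\Delta^{1/2}\|_F\le2\rho$ and $\|W\|_F\le2\rho/\sqrt{\gamma_l}\le1/2$.

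Now $Z^\top Z=I-W^\top W$ is invertible. We have $\Lambda Z=Z(\Lambda+N)+U^\top Y$, and $V^\top Y=0$ gives $Z^\top U^\top Y=-W^\top Y$. Taking traces,
$$X_l=-\operatorname{tr}N=\operatorname{tr}Z^{-1}U^\top Y=-\operatorname{tr}W^\top(I-WW^\top)^{-1}Y\le\tfrac43\|W\Delta^{1/2}\|_F\|Y\Delta^{-1/2}\|_F\le\tfrac83\rho^2 .$$
Insert (14) and absorb the term $C\eta^2X_l$. This gives $X_l\le B\eta_l^2\gamma_l$ with $B$ absolute, and completes the induction. It also gives
$$\|P_l-\Pi_l\|_F=\sqrt2\,\|W\|_F\le C\eta_l. \tag{18}$$

Put $\Theta_j=P_j-\Pi_j$. The identity
$$v_j-\langle v_j,u_j\rangle u_j=(\Theta_j-\Theta_{j-1})v_j \tag{19}$$
now yields $|v_j-u_j|\le C\eta$ and $\langle v_j,u_j\rangle=1+O(\eta^2)$.

*Step 3: linearizing the stationarity equation.* Expanding in the eigenbasis and using (18),
$$\|\Theta_jq\|_2^2=X_j+2\sum_{i>j}\lambda_i|P_ju_i|^2\le C\eta_j^2\lambda_j. \tag{20}$$
Together with (8) and (19), this gives $\|\langle q,v_j-u_j\rangle\|_2\le C\eta\sqrt{\lambda_j}$.

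We have $\|\psi_j\|_2\le C\delta\sqrt{\tau_j}$. By (7) and (9), both $\|\psi_j\|_2$ and $\|e_j\|_2$ are at most $C\eta_j\sqrt{\lambda_j}$. The Lipschitz bound gives $|e_j-\psi_j|\le C\delta(|\Theta_jq|+|e_j|)$, so $\|e_j-\psi_j\|_2\le C\delta\eta_j\sqrt{\lambda_j}$. Define
$$h_j^0=-(I-\Pi_j)\,\mathrm E(q\psi_j^\top+\psi_jq^\top)\,u_j=\sum_{m>j}(\lambda_m-\lambda_j)c_{j,m}u_m .$$

Pair (13) with a unit vector and use (11) and the Cauchy–Schwarz inequality. Replacing $e_j$ by $\psi_j$ costs at most $C\delta\eta_j\lambda_j$. Dropping the quadratic term then costs at most $\|\psi_j\|_2^2\le C\eta a_j$. Replacing $v_j$ by $u_j$ and $Q_j$ by $I-\Pi_j$ costs at most $C\eta\sqrt{\lambda_j}\|\psi_j\|_2\le C\eta a_j$. By (7) and (8),
$$|h_j-h_j^0|\le C\eta\,\eta_j\gamma_j\quad(j\le k),\qquad |h_j-h_j^0|\le C\eta a_j\quad(j<k). \tag{21}$$
In particular $\sum_{j\le l}|h_j-h_j^0|^2/d_j\le C\eta^4\gamma_l$.

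Let $W^0$ have columns $\sum_{m>l}c_{j,m}u_m$ for $j\le l$. Then $\Sigma W^0-W^0\Lambda$ has columns $(I-\Pi_l)h_j^0$. The columns of $(I-\Pi_l)Y$ are $(I-\Pi_l)h_j+O(\eta|h_j|)$. Subtract from (16) and apply (17), using (14) and (15). This gives $\|(W-W^0)\Delta^{1/2}\|_F\le C\eta^2\sqrt{\gamma_l}$, and so
$$\|W-W^0\|_F\le C\eta^2. \tag{22}$$

*Step 4: the directions.* The last column in (22) gives the required expansion of the component of $v_l$ in $\ker\Pi_l$. The component along $u_l$ is $1+O(\eta^2)$.

For the remaining components, form $U,V,W,W^0,Z$ with index $l-1$, and put $y=U^\top v_l$. Then $|y|\le C\eta$ and $0=V^\top v_l=Z^\top y+W^\top v_l$. By (22),
$$y=-(W^0)^\top u_l+O(\eta^2+\eta\|Z-I\|)=(c_{l,j})_{j<l}+O(\eta^2+\eta\|Z-I\|).$$

The diagonal of $Z-I$ is $O(\eta^2)$. Group its other entries $(i,j)$ by the highest binary digit in which $i-1$ and $j-1$ differ. Each group is a union of blocks with disjoint rows and disjoint columns. Each block has its rows and columns on opposite sides of some index $n$, so its norm is at most $\|\Theta_n\|\le C\eta$. Thus $\|Z-I\|\le C\eta\log2l$, which proves (3). If $k=K-1$, the argument covers $l=K$ because $\Theta_K=0$.

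Finally, by (5), replacing $\psi_j$ with $\frac13J_q\Pi_jq$ changes $h_j^0$ by at most $C\delta'\sqrt{\lambda_j\tau_j}$. Hence
$$\sum_m(c_{l,m}-\hat c_{l,m})^2\le C\delta'^2\Big\{\frac{\lambda_l\tau_l}{\gamma_l^2}+\sum_{j<l}\frac{\lambda_j\tau_j}{(\lambda_j-\lambda_l)^2}\Big\}\le C\delta'^2\chi^2,$$
with the first term absent if $l=K$. Since $\delta'\chi\le\eta^2+\kappa_1r^3\chi$, (4) follows. ∎

### 3.3. Expansion in the scaling parameter

**Corollary.** *Let $q$ be any bounded random vector in $T$ with $\lambda_1>\dots>\lambda_{k+1}$. For small $\epsilon>0$, the first $k$ PGA directions of $\mathrm{Exp}(\epsilon q)$ are unique, and*
$$v_l(\epsilon)=u_l+\sum_m(\hat c_{l,m}\epsilon^2+\tilde c_{l,m}\epsilon^3)u_m+O(\epsilon^4).$$
*Here $\tilde c$ is skew-symmetric and, for $j<m$, with $s=\Pi_jq$ and $y=y_{j,m}$,*
$$\tilde c_{j,m}=\frac{\mathrm E\{(\nabla_yR)(s,q,q,s)+2(\nabla_{s+q}R)(s,q,q,y)\}}{24(\lambda_j-\lambda_m)} .$$
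*The cubic term of $v_1$ vanishes for every $\mu$ and every centered sample with distinct eigenvalues if and only if $M$ is locally symmetric.*

PROOF. Taking the squared norm in [12, Theorem 3] gives the Taylor expansion
$$D(\epsilon s,\epsilon q)=\epsilon^2|s-q|^2-\tfrac13\epsilon^4R(s,q,q,s)-\tfrac1{12}\epsilon^5(\nabla_{s+q}R)(s,q,q,s)+O(\epsilon^6).$$
Since $D$ is smooth, we may differentiate this in $s$. The coefficients (2) for $\epsilon q$ are therefore $\hat c_{j,m}\epsilon^2+\tilde c_{j,m}\epsilon^3+O(\epsilon^4)$. Now apply (3), with $\eta=O(\epsilon^2)$. If $\nabla R=0$, then $\tilde c=0$.

Conversely, suppose that the cubic term of $v_1$ always vanishes. For unit $v$ let $\Phi(v,q)=(\nabla_{s+q}R)(s,q,q,s)$, where $s=\langle q,v\rangle v$. Fix an orthonormal basis $(u_i)$, and let $p(q)$ be the derivative of $\Phi(\cdot,q)$ at $u_1$ in the direction $u_2$. It is homogeneous of degree five, and $\mathrm Ep(q)$ is the numerator of $\tilde c_{1,2}$.

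Given $w\in T$, take the sample $2w,-w,-w$. Add pairs of opposite vectors so that the covariance is diagonal with distinct decreasing entries. The pairs contribute nothing to $\mathrm Ep$, so $30p(w)=0$. The basis was arbitrary, so $\Phi(\cdot,w)$ is constant on the unit sphere. It vanishes at $v\perp w$, and hence everywhere.

Thus $(\nabla_{2s+n}R)(s,n,n,s)=0$ whenever $s\perp n$. Separating degrees in $n$ gives $(\nabla_sR)(n,s,s,n)=0$, at every point of $M$. So the Jacobi operator is parallel along every geodesic. By (6), $S_{-x}=S_x$ and $g_{-x}=g_x$. The geodesic symmetries are therefore local isometries. ∎

**Remark 3.1.** The coefficient $\hat c$ supplies the curvature formula left open in [11], for all directions. Locally symmetric spaces are exactly the manifolds on which the form (1) always holds.

## 4. PGA in $\mathbb H^n\times\mathbb R^{K-n}$

These products are symmetric Hadamard manifolds. For $n\ge2$ they have $\kappa_0=1$ and $\kappa_1=0$, so $\delta=r^2$. If a prime denotes the hyperbolic component of a vector, then
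$$R(x,q,q,y)=-\langle x'\wedge q',y'\wedge q'\rangle. \tag{23}$$

**Theorem 2.** *There are absolute constants $c,C$ with the following property. Let $1\le k<K$, and let $\lambda_1>\dots>\lambda_{k+1}\ge\dots\ge\lambda_K\ge0$ be any numbers with $\chi\ge Ck$. In some $\mathbb H^n\times\mathbb R^{K-n}$ there is a centered, finitely supported $q$, with covariance eigenvalues proportional to the $\lambda_i$, such that:*

1. *$\delta\chi\le Ck$;*
2. *for some $l\le k$, every $l$th PGA direction is at distance at least $c$ from $\pm u_l$;*
3. *for some $\epsilon\in(0,1]$, the first $k$ PGA directions of $\mathrm{Exp}(\epsilon q)$ are not unique.*

When $\chi<Ck$, the hypothesis of Theorem 1 is already within a factor $Ck$ of $\delta\le c$.

PROOF. For $l\le k$ put $t_l=\min(\lambda_1,\sum_{i\ge l+2}\lambda_i)$ and
$$\alpha_l=\frac{\lambda_l}{\gamma_l},\qquad \beta_l=\frac{\sqrt{\lambda_lt_l}}{\gamma_l},\qquad \zeta_l=\sqrt{\frac{\lambda_2}{\gamma_l}} .$$
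Let $\alpha,\beta,\zeta$ be their maxima over $l\le k$, and let $\omega=\max(\alpha,\beta,\zeta)$.

For $j\le l$ we have $\tau_j\le k(\lambda_{j+1}+t_l)$ and $\lambda_j/(\lambda_j-\lambda_{l+1})\le\alpha_l$. The last ratio is at most $2$ if $\lambda_j>2\lambda_l$. So each term of $\chi_l^2$ is at most $k\{\beta^2+2\max(\alpha,\zeta)^2\}$, and
$$\chi\le2k\omega. \tag{24}$$

Fix a large absolute constant $b$. We use Case 3 below if $\zeta>b\max(\alpha,\beta)$. Otherwise we use Case 2 if $\beta>b\alpha$, and Case 1 if not. In each case $r^2\le400b^2/\omega$, which gives assertion 1. A large constant in the hypothesis $\chi\ge Ck$ makes $r$ as small as needed.

Each construction has an index set $\mathcal A$. We take $M=M_0\times\mathbb R^{K-|\mathcal A|}$, where $M_0$ has tangent space $T_0=\operatorname{span}(u_i:i\in\mathcal A)$. We specify symmetric masses in $T_0$ whose second moment matrix is diagonal and at most $\operatorname{diag}(\lambda_i)$. We then add masses at $\pm ru_i$ to obtain equality. After the spectrum is multiplied by a small factor, the total mass is less than one. The remainder is placed at $0$. For $i\notin\mathcal A$, the reflection $u_i\mapsto-u_i$ is an isometry of $M$ that preserves the data.

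*Case 1.* Let $\alpha=\alpha_l$, $r^2=48/\alpha$, $\mathcal A=\{l,l+1\}$ and $M_0=\mathbb H^2$. Since $\alpha$ is large, $\lambda_{l+1}\ge\lambda_l/2$. Divide mass $2\lambda_{l+1}/r^2$ equally among the four points $r(\pm u_l\pm u_{l+1})/\sqrt2$.

The exponential map does not decrease distances, so $F(P)\ge\operatorname{tr}(I-P)\Sigma$. Equality holds at $\Pi_j$ for $j<l$. Hence $P_{l-1}=\Pi_{l-1}$.

Lemma 1 gives $D(s,q)=|s-q|^2-\frac13R(s,q,q,s)+O(r^6)$. At the four points the curvature term is $r^4/12$ when $s=x_lu_l$. Let $P=\Pi_{l-1}+vv^\top$ with $|v-u_l|\le c$. Since $s_P=Pq+O(r^3)$, at those points $D(s_P,q)\ge|q-Pq|^2+r^4/24$. So adding $v$ decreases $F$ by at most
$$\lambda_l-\lambda_{l+1}r^2/12\le\lambda_l-2\gamma_l<\lambda_{l+1}.$$
Adding $(u_l+u_{l+1})/\sqrt2$ fits two of the four points exactly, and so decreases $F$ by at least $\lambda_{l+1}$. This proves assertion 2 in this case.

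*Case 2.* Let $\beta=\beta_l$, $t=t_l$ and $r^2=100/\beta$. Then $r^2\alpha\le100/b$ and $\lambda_1\ge t>b^2\lambda_l$, so $l\ge2$. Take $\mathcal A=\{1,l+1,\dots,K\}$. The hyperbolic factor of $M_0$ is tangent to $(u_1+u_{l+1})/\sqrt2$ and to the $u_i$ with $i\ge l+2$. The other factor is a line.

Put $a=r/2$, $\theta=\sqrt{\lambda_{l+1}/t}$ and $p=t/(2a^2)$. With independent uniform signs $\sigma,\sigma'$, give mass $p$ to each of the two families
$$a\sigma(u_1+\theta u_{l+1}),\qquad a\sigma(u_1-\theta u_{l+1})+a\sigma'u_i\quad(i\ge l+2).$$
In the second family, weight $i$ in proportion to $\lambda_i$. Let $\xi$ be $\sigma/\sqrt{2p}$ on the first family, $-\sigma/\sqrt{2p}$ on the second, and zero elsewhere. Then
$$\|\xi\|_2=1,\qquad \mathrm E\,\xi q=\sqrt{\lambda_{l+1}}\,u_{l+1},\qquad r\,\mathrm E|\xi|=2\sqrt t .$$

Theorem 1 applies to the first direction. The line of $v_1$ is unique and so is invariant under the reflections. It is close to $u_1$, so $v_1\in T_0$. Thus $v_1$ is also the first direction in $M_0$, with the other data moved to $0$. There the condition number is at most $2$, so $|v_1-u_1|\le Cr^2$.

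Choose a unit $w\in T_0$ with $w\perp v_1$ and $|w-u_{l+1}|\le Cr^2$. By (5) and (23),
$$\langle e_{P_1},w\rangle=\tfrac13x_1R(u_1,q,q,u_{l+1})+O(r^5)=-\tfrac16x_1\sum_{i\ge l+2}x_i^2+O(r^5).$$
Therefore
$$\|\langle z_{P_1},w\rangle\|_2\ge\mathrm E\,\xi\langle z_{P_1},w\rangle\ge\sqrt{\lambda_{l+1}}+\frac{r^2\sqrt t}{48}-Cr^4\sqrt t\ge\sqrt{\lambda_{l+1}}+\frac{2\gamma_l}{\sqrt{\lambda_l}} .$$
With $k_0=1$ we have shown that
$$\mathrm E\langle z_{P_{k_0}},w\rangle^2\ge\lambda_l+\gamma_l\quad\text{for some unit }w\in T_0\cap\ker P_{k_0}. \tag{25}$$

*Case 3.* Let $\zeta=\zeta_l$ and $r^2=400/\zeta$. Then $r^2\max(\alpha,\beta)\le400/b$ and $\lambda_2>b^2\lambda_l$, so $l\ge3$. Take $\mathcal A=\{1,2,l+1\}$ and $M_0=\mathbb H^2\times\mathbb R$, with $\mathbb H^2$ tangent to $u_1$ and $(u_2+u_{l+1})/\sqrt2$. Put $a=r/3$ and $\theta=\sqrt{\lambda_2/\lambda_1}$. Give mass $\lambda_1/(5a^2)$ to each of the pairs
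$$\pm a(2u_1+\theta u_2),\qquad \pm a(u_1-2\theta u_2).$$

We have $\zeta_j\le\alpha$ for $j\le2$. So (24), with $k=2$, shows that Theorem 1 applies to the first two directions. As before, $v_1,v_2\in T_0$.

Now use the proof of Theorem 1 in $M_0$ with $k=1$. There $\eta\le r^2\alpha$ and $\eta_1\gamma_1=a_1\le\sqrt2r^2\lambda_1\theta$. By (18), $|\langle v_1,u_2\rangle|\le Cr^2\alpha\theta\le\theta$. Wherever $x_1\ne0$ we have $x_{l+1}=0$ and $R(u_1,q,q,u_{l+1})=x_1x_2/2$. So (5) and (21) give
$$\langle h_1,u_{l+1}\rangle=-\tfrac16\mathrm E\,x_1^3x_2+O(r^4\alpha\lambda_1\theta)=-\{\tfrac1{45}+O(r^2\alpha)\}r^2\lambda_1\theta .$$
The left side equals $(\lambda_{l+1}-\langle\Sigma v_1,v_1\rangle)\langle v_1,u_{l+1}\rangle$. Hence $|\langle v_1,u_{l+1}\rangle|\ge r^2\theta/50$.

Let $w=w_1u_1+w_2u_2+w_3u_{l+1}$ be a unit vector orthogonal to $v_1$ and $v_2$. Then $r^2\theta|w_3|/50\le|w_1|+\theta|w_2|$. Thus $L=\lambda_1w_1^2+\lambda_2w_2^2$ is at least $r^4\lambda_2w_3^2/5000$. It is also at least $\lambda_2(1-w_3^2)$, so $L\ge10^{-4}r^4\lambda_2=16\gamma_l$. Consequently
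$$\langle\Sigma w,w\rangle\ge\lambda_{l+1}+L/2\ge\lambda_{l+1}+8\gamma_l .$$
Lemma 2(a) gives $|e_{P_2}|\le Cr^2|\langle q,w\rangle|$ at every data point. Since $r^2\alpha$ is small, (25) holds with $k_0=2$.

*Completion of Cases 2 and 3.* Let $G$ be the operator of Lemma 3 for $P_{k_0}$. For $i\notin\mathcal A$ we have $z_P=q$ on the $i$th axis, so $Gu_i=\lambda_iu_i$. Let $\nu$ be the largest eigenvalue of $G$ on $T_0$.

Replace $q$ by $\epsilon q$, with $0<\epsilon\le1$. The first $k_0$ directions remain unique, so they vary continuously. Thus $\nu/\epsilon^2$ is continuous. It tends to $\lambda_{l+1}$ as $\epsilon\to0$, and by (25) it is at least $\lambda_l+\gamma_l$ at $\epsilon=1$. After shrinking the data and renaming the eigenvalues, we may assume that
$$\nu=\lambda_l+\tfrac12\min(\gamma_{l-1},\gamma_l).$$

Adding axes $u_i$ with $i\notin\mathcal A$ to $P_{k_0}$ leaves $z_P$ unchanged at every data point. At each step $k_0<j<l$, inductively, the largest eigenvalue in Lemma 3 is $\lambda_j$, with gap at least $\gamma_j/2$. So $v_j$ is unique and not orthogonal to $u_j$. Reflection invariance gives $v_j=\pm u_j$.

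At step $l$ the largest eigenvalue is $\nu$, and Lemma 3 gives
$$\langle v_l,u_l\rangle^2\le\frac{Cr^2\nu}{\nu-\lambda_l}\le Cr^2\alpha\le\tfrac12 .$$
This proves assertion 2.

*Non-uniqueness.* In all three cases $u_l\mapsto-u_l$ is a symmetry. Suppose that the first $k$ directions were unique for every $\epsilon\in(0,1]$. Then $|\langle v_l(\epsilon),u_l\rangle|$ would be continuous with values in $\{0,1\}$. By Theorem 1 it tends to $1$ as $\epsilon\to0$, so it would equal $1$ at $\epsilon=1$. This contradicts assertion 2. ∎

**Remark 4.1.** The three cases are different ways for tangent PCA to fail.

- A relative gap $\gamma_l/\lambda_l$ may be small.
- Curvature may collect variance from many minor directions. For the spectrum $(1,2/K,1/K,\dots,1/K)$ with $K$ large and $k=2$, $\chi$ has order $\sqrt K$.
- An error in an early direction may overwhelm a later one. For the spectrum $(2,1,2\theta^2,\theta^2)$ with $\theta$ small and $k=3$, $\chi$ has order $1/\theta$.

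In the last two examples the first $k$ relative gaps are all of order one.

## 5. PGA in $S^n$, $P(n)$ and $SO(n)$

On a space of constant curvature $\kappa$ we have $\delta=|\kappa|r^2$, and (2) becomes
$$\hat c_{j,m}=\frac{\kappa\,\mathrm E\{x_jx_m(|q|^2-2|\Pi_jq|^2)\}}{3(\lambda_j-\lambda_m)} .$$
For spheres this agrees with [11, (19)], where the covariance operator is $2\Sigma$.

At the identity, give the positive definite matrices $P(n)$ the metric $\frac12\operatorname{tr}XY$, and give $SO(n)$ the metric $-\frac12\operatorname{tr}XY$. In both spaces $R(x,y)z=-\frac14[[x,y],z]$. Thus, for every $j<m$,
$$\hat c_{j,m}=\pm\frac{\mathrm E\operatorname{tr}([\Pi_jq,q]\,[y_{j,m},q])}{24(\lambda_j-\lambda_m)},$$
with the plus sign for $P(n)$. For $j=1$ this agrees with the trace formula in [11, (29)]. The tensor in [11, (21)] is four times ours, which accounts for the different constant in its curvature form.

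For unit vectors, $|R(x,y,z,w)|=\frac18|\operatorname{tr}([x,y][z,w])|\le2$. So in unit spheres, $P(n)$ and $SO(n)$, the condition $r^2\chi\le c$ suffices, and the remainder in (4) is at most $Cr^4\chi^2\log2l$. The constants do not depend on $n$.

## 6. Discussion and conclusions

The expansion of [11] extends to every complete Riemannian manifold, with a cubic term when the manifold is not locally symmetric. It holds throughout a range of scales determined by the local geometry and the tangent space spectrum. Only the first $k+1$ eigenvalues need to be distinct. Theorem 2 shows that relative eigenvalue gaps alone do not describe this range.

We have not optimized the absolute constants. We do not know whether the logarithm in (3) is needed, and the factor $k$ between Theorems 1 and 2 matters when many directions are fitted. Theorem 2 is also a worst-case statement over manifolds, so a particular space, such as a sphere, may allow a larger range.
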